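\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator*{\argmin}{argmin}

\title{DCA with High-Order Extrapolation: Nearly Linear Convergence\\
for Subanalytic DC Programs with Bounded Level Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimization of a relatively smooth nonconvex function plus a
difference of two nonsmooth convex functions. The known rates of the DC
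algorithm (DCA) and of its extrapolated versions depend on the
Kurdyka--\L{}ojasiewicz (KL) exponent, and the iterates can converge like an
arbitrarily small negative power of the iteration count. We remove this
dependence by raising the order of the extrapolation. Suppose that the data are
subanalytic, for instance semialgebraic, and that the objective has bounded
level sets. We give a deterministic method that finds a DCA step of length at
most $\eps$ with $O(\log^2(1/\eps))$ convex sub-problems and
$O(\log^3(1/\eps))$ function values, subgradients and arithmetic operations.
When it is restarted with decreasing tolerances, its outputs converge to a
critical point with error $O(\exp(-c\sqrt{N/\log N}))$ after $N$ sub-problems,
whatever the KL exponent. The method needs no description of the data, no growth
or nondegeneracy condition, and no Lipschitz gradient. The constants depend on
the problem and can be very large in high dimension.
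\end{abstract}

\section{Introduction}

The subject of this paper is the nonconvex nonsmooth problem
\begin{equation}\label{model}
\min_{x\in\R^n} F(x):=f(x)+g(x)-h(x)
\end{equation}
under the following conditions.

\begin{assumption}\label{A1}
\begin{itemize}
\item[(a)] $f:\R^n\to\R$ is $C^1$, and $L\phi-f$ is convex for a given $L>0$ and
a given $\rho$-strongly convex $C^1$ function $\phi:\R^n\to\R$.
\item[(b)] $g:\R^n\to\R\cup\{+\infty\}$ is proper, closed and convex.
\item[(c)] $h:\R^n\to\R$ is convex.
\item[(d)] $\inf F>-\infty$.
\end{itemize}
\end{assumption}

This is the model of Phan and Le Thi \cite{PL}, without their lower curvature
bound on $f$. It includes sparse regression with concave penalties, phase
retrieval and nonnegative matrix completion. We write $F=G-H$ with the
$1$-strongly convex functions
\[
G=(L+1/\rho)\phi+g,\qquad H=(L+1/\rho)\phi-f+h .
\]
A step of DCA \cite{PDLT} from a point $y$ selects $\xi\in\partial H(y)$ and
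solves the convex sub-problem
\begin{equation}\label{sub}
x(\xi):=\argmin_{x}\{G(x)-\langle\xi,x\rangle\}.
\end{equation}
Extrapolation uses earlier iterates to choose a better point at which to
linearize $H$. We ask how much speed it can gain on problems with subanalytic
data, a class that contains the usual formulations of the applications above.

\subsection{Related works}

The algorithm DCAe of \cite{PL} linearizes the smooth part of $H$ at
$x^k+\beta_k(x^k-x^{k-1})$. Suppose that its iterates are bounded, that $f$,
$\phi$ and $h$ have locally Lipschitz gradients, and that an auxiliary function
has KL exponent $\theta\in(1/2,1)$. The rate stated in \cite{PL} is then
\begin{equation}\label{KLrate}
\|x^k-x^*\|=O\bigl(k^{-\frac{1-\theta}{2\theta-1}}\bigr),\qquad
F(x^k)-F(x^*)=O\bigl(k^{-\frac1{2\theta-1}}\bigr).
\end{equation}
Rates of the same form hold for plain DCA on subanalytic data \cite{LHP}, for
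boosted DCA \cite{AFV}, and for other extrapolated versions \cite{WCP,TFT}; see
\cite{LT} for a general account. Section~\ref{examples} recalls why
\eqref{KLrate} cannot be improved for DCAe.

Faster rates are known when the growth of the objective is prescribed. Momentum
improves the local linear rate of smooth problems with $\theta=1/2$
\cite{KW,FY}. The results closest to ours are those of Davis and Jiang
\cite{DJ}, for a class of nonsmooth functions with quadratic growth, and of
Davis, Drusvyatskiy and Jiang \cite{DDJ}, for smooth functions with fourth-order
growth. Both prove \emph{nearly linear} convergence, which means a complexity
polynomial in $\log(1/\eps)$. Both are local and rely on the stated growth.

For general functions with Lipschitz gradient, finding an $\eps$-stationary
point takes a power of $1/\eps$ queries. This is true in high dimension
\cite{CDHS} and already in the plane \cite{HZ}; see \cite{ZSS} for higher-order
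smoothness. At the other extreme, a semialgebraic problem whose defining
polynomials are given can be solved symbolically \cite{BPR}. A function that is
analytic near a box can be replaced by a polynomial built from
$O(\log^n(1/\eps))$ samples. Our data are given only by oracles, and they may be
nonsmooth along unknown sets that pass through the solution.

\subsection{Contribution}

We introduce a DCA scheme with high-order extrapolation, called DCAhe. Under
Assumption~\ref{A1} we prove the following for objectives with bounded level
sets.
\begin{itemize}
\item For subanalytic data, $O(\log^2(1/\eps))$ sub-problems \eqref{sub} suffice
to find a DCA step of length at most $\eps$, from any feasible starting point.
The remaining work is $O(\log^3(1/\eps))$ (Theorem~\ref{thm:complexity}).
\item For semialgebraic data, the constant in the number of sub-problems depends
only on the dimension, on the number and degrees of the defining polynomials,
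and on the radius of a level set of the dual problem. No condition number at the
solution enters.
\item For subanalytic data, the whole sequence converges to a critical point at
a nearly linear rate, for every value of the KL exponent
(Theorem~\ref{thm:global}). Here it is enough that the iterates are bounded.
\item For data definable in any o-minimal structure and any $\alpha>0$,
extrapolation of a sufficiently high fixed order needs $O(\eps^{-\alpha})$
sub-problems.
\end{itemize}
To our knowledge, no oracle-based method was known to converge nearly linearly
on this class, even when $g=h=0$ and $f$ is semialgebraic with Lipschitz
gradient. The results concern the dependence on $\eps$ in fixed dimension.
Unlike DCAe, our method uses function values, and we make no claim about its
practical efficiency.

Several ingredients are borrowed. We work with Toland's dual problem \cite{To},
whose smoothness is also behind the DC envelope of \cite{THP}. Following the
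floor of a valley by extrapolation is the ravine method of Gelfand and Tsetlin
\cite{GT}, and ravines are central in \cite{DDJ}. Polynomial predictors with
Newton correctors come from numerical continuation \cite{AG}. The volume
estimates are instances of Yomdin's quantitative Sard theory \cite{YC}. The fact
that a tame curve is covered, away from its singularities, by logarithmically
many analytic charts goes back to \cite{Yo}; see also \cite{BN}. Keeping the
iterates on a lattice is a device from pattern search \cite{Tor}.

The new part is the way these are combined. We recurse on the number of
variables, and show that each level calls the next one only a bounded number of
times, even if the predictor jumps between valleys. For this reason the power of
the logarithm does not depend on $n$.

\subsection{Organization of the paper}

Section~\ref{pre} collects the facts from tame geometry that we need.
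Section~\ref{main} describes and analyzes the algorithm. Section~\ref{examples}
gives examples, and Section~\ref{concl} concludes.

\section{Preliminaries}\label{pre}

We write $\B(R)$ for the open Euclidean ball of radius $R$ about the origin. A
point $x$ is \emph{critical} for \eqref{model} if
$[\nabla f(x)+\partial g(x)]\cap\partial h(x)\ne\emptyset$, or equivalently if
$\partial G(x)\cap\partial H(x)\neq\emptyset$. The letters $c,C$ denote positive
constants that may change from line to line. A point counts as an interval.

Fix an o-minimal structure on the real field \cite{DM}. The main examples are
the semialgebraic sets and the structure $\R_{\rm an}$ of globally subanalytic
sets. A family of sets or functions indexed by $\omega\in\Omega\subset\R^N$ is
\emph{definable} if it is definable jointly in $\omega$ and the variables. We
use the following standard facts from \cite{DM}.
\begin{itemize}
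\item Sets described by first-order formulas in definable sets are definable. A
definable family of nonempty sets has a definable selection.
\item The members of a definable family have a bounded number of connected
components.
\item For a definable family of functions of one variable and a given $r$, each
domain splits into a bounded number of points and open intervals on which the
function is $C^r$ and monotone.
\item A definable map on an open set is $C^2$ outside a closed null set.
\end{itemize}
A function is \emph{tame} if its graph meets every bounded box in a definable
set. It is \emph{subanalytic} if it is tame for $\R_{\rm an}$. Semialgebraic
functions and real analytic functions are subanalytic.

We need two deeper results. The first is the \L{}ojasiewicz inequality
\cite[Theorem~3.1]{BDL}: if $\Phi$ is $C^1$ and subanalytic and
$\nabla\Phi(\bar\xi)=0$, then there is $\theta\in[1/2,1)$ with
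\begin{equation}\label{loj}
|\Phi(\xi)-\Phi(\bar\xi)|^\theta\le C\|\nabla\Phi(\xi)\|\quad\text{for $\xi$ near }\bar\xi .
\end{equation}
The second is the preparation theorem.

\begin{theorem}[\cite{Pa,LR}]\label{prep}
Let $\gamma(\omega,s)$, with $s\in\R$, be definable in $\R_{\rm an}$. Its domain
has a finite definable partition with the following property. On each part,
either the fibers in $s$ are points, or they are open intervals and
\[
\gamma(\omega,s)=a_0(\omega)\,|s-\zeta(\omega)|^{q_0}\,U(\psi(\omega,s)),\qquad
\psi_i(\omega,s)=a_i(\omega)\,|s-\zeta(\omega)|^{q_i}.
\]
Here the $q_i$ are rational, $\zeta$ and the $a_i$ are definable,
$s\neq\zeta(\omega)$ on the part, the map $\psi=(\psi_1,\dots,\psi_M)$ is
bounded, and $U$ is real analytic and nonzero near the closure of the image of
$\psi$.
\end{theorem}

\begin{lemma}\label{lem:der}
Consider a definable family of functions from subsets of $[-R,R]$ to $[-R,R]$,
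and let $r\geq1$. There are constants $A\ge1$ and $C$ with the following
property. Each member $\gamma$ has a set $\Sigma\subset\R$ of at most $C$ points,
containing the boundary of its domain, such that $\gamma$ is $C^{r+1}$ outside
$\Sigma$ and
\begin{equation}\label{der}
|\gamma^{(i)}(s)|\le i!\,\bigl(A/\dist(s,\Sigma)\bigr)^i,\qquad 1\le i\le r+1 .
\end{equation}
In $\R_{\rm an}$, the constants $A$ and $C$ do not depend on $r$.
\end{lemma}

\begin{proof}
Choose $\Sigma$ so that, between consecutive points of $\Sigma$, the derivatives
of order at most $r+1$ are continuous, monotone and of constant sign. Let
$d=\dist(s,\Sigma)$. On one side of $s$ we have
$|\gamma^{(i)}|\ge|\gamma^{(i)}(s)|$ over a length $d/2$. The $i$-th finite
difference with step $d/(2i)$ then gives
$(d/2i)^i|\gamma^{(i)}(s)|\le2^iR$. Since $i^i\le e^ii!$, this proves
\eqref{der}.

In $\R_{\rm an}$, apply Theorem~\ref{prep}, and let $\Sigma$ consist of the
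endpoints of all fibers and of the centers $\zeta(\omega)$. The function $U$
extends to a bounded holomorphic function on a complex neighborhood of the
closure of the image of $\psi$, and $|U|\ge c$ on that closure. Replacing $s$ by
a complex $z$ multiplies each power $|s-\zeta|^{q_i}$ by $w^{q_i}$, where
$w=(z-\zeta)/(s-\zeta)$. Hence, for a fixed small $c$, the function $\gamma$
extends holomorphically to $|z-s|\le c|s-\zeta|$, with modulus at most
$C|\gamma(s)|\le CR$. Cauchy's estimates give \eqref{der} for all $i$.
\end{proof}

Let $P$ map an open subset of $\R^m$ to $\R^m$. We call $u$ a
\emph{$\delta$-regular point} of $P$ if $P$ is $C^2$ with $\|D^2P\|\le1/\delta$
on $u+\B(\delta)$, and $|\det DP(u)|\ge\delta$.

\begin{lemma}\label{lem:vol}
In each statement below, $C$ depends only on the family.
\begin{itemize}
\item[a)] For a definable family of sets $E\subset\B(R)\subset\R^m$ and
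$0<t\le1$, we have $\vol(E+[-t,t]^m)\le\vol E+Ct$.
\item[b)] For a definable family of $C^1$ functions $\psi$ on $\B(R)$ and $t>0$,
the set $\{\psi(u):\|\nabla\psi(u)\|\le t\}$ is a union of at most $C$ intervals
of total length at most $Ct$.
\item[c)] Consider a uniformly bounded definable family of $4$-Lipschitz maps
$P:\B(R+1)\subset\R^m\to\R^m$, and let $0<\delta\le1$. Let $S$ be the set of
points of $\B(R)$ that are not $\delta$-regular. Then the closed
$\delta$-neighborhood of $P(S)$ has volume at most $C\delta$.
\end{itemize}
\end{lemma}

\begin{proof}
a) Thicken $E$ by $[-t,t]$ in one coordinate at a time. All intermediate sets
form definable families, so each meets every line in at most $C$ intervals. By
Fubini's theorem, each thickening adds at most $Ct$ to the volume.

b) The number of intervals is bounded by definability. For each value $v$ in the
set, select definably a point $u(v)$ with $\psi(u(v))=v$ and
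$\|\nabla\psi(u(v))\|\le t$. Apart from finitely many values, $u$ is $C^1$ with
monotone coordinates on at most $C$ intervals. Thus $\int\|u'\|\le C$.
Differentiating $\psi(u(v))=v$ gives $1\le t\|u'(v)\|$, and the claim follows by
integration.

c) On a line parallel to an axis, the set where $P$ is $C^2$ splits into at most
$C$ intervals on which a given entry of $DP$ is monotone. These entries are
bounded by $4$, so $\int\|D^2P\|\le C$ by Fubini's theorem. Therefore the set
$Z$ where $P$ is not $C^2$ or $\|D^2P\|>1/\delta$ has volume at most $C\delta$.
By a), the same holds for $Z+\B(\delta)$, and hence for its image under the
Lipschitz map $P$. On the rest of $S$ we have $|\det DP|<\delta$, so the area
formula bounds the volume of its image by $C\delta$. Thus
$\vol P(S)\le C\delta$, and we apply a) once more.
\end{proof}

\section{DC Algorithm with High-Order Extrapolation}\label{main}

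\subsection{Algorithm description}

We extrapolate the vector $\xi$ that defines the sub-problem \eqref{sub}. Put
\[
y(\xi):=\argmin_y\{H(y)-\langle\xi,y\rangle\},\qquad \Phi:=H^*-G^*,
\]
where $*$ denotes the convex conjugate. Since $\xi\in\partial H(y(\xi))$, the
point $x(\xi)$ is the result of a DCA step from $y(\xi)$.

\begin{lemma}\label{lem:dual}
Under Assumption~\ref{A1}, the maps $x(\cdot)$ and $y(\cdot)$ are $1$-Lipschitz.
With $x=x(\xi)$ and $y=y(\xi)$, we have $\nabla\Phi(\xi)=y-x$ and
\begin{equation}\label{sandwich}
F(x)+\tfrac12\|x-y\|^2\le\Phi(\xi)\le F(y).
\end{equation}
For $\xi$ in a bounded set, $\Phi(\xi)-F(x)\le C\|x-y\|$. If $F$ has bounded
level sets, so does $\Phi$. If $\phi,f,g,h$ are tame, so is $\Phi$.
\end{lemma}

\begin{proof}
By strong convexity, $x(\cdot)=\nabla G^*$ and $y(\cdot)=\nabla H^*$ are
$1$-Lipschitz. Moreover,
\[
\Phi(\xi)=F(x)+\bigl[H(x)-H(y)-\langle\xi,x-y\rangle\bigr]
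=F(y)-\bigl[G(y)-G(x)-\langle\xi,y-x\rangle\bigr],
\]
where the last expression is used only if $g(y)<\infty$. This gives
\eqref{sandwich}. It also gives the upper bound on $\Phi(\xi)-F(x)$, since $H$
is locally Lipschitz. If $F$ has bounded level sets, then \eqref{sandwich}
bounds $x$ and $y$ on a level set of $\Phi$, and so it bounds
$\xi\in\partial H(y)$. Finally, for bounded $\xi$ the suprema defining $G^*$ and
$H^*$ are attained in bounded parts of the graphs of $G$ and $H$. These parts
are definable when the data are tame.
\end{proof}

An \emph{evaluation} of a function returns its value and its gradient, each with
error at most a prescribed $\nu$. We fix $x^0$ with $g(x^0)<\infty$ and
$\xi^0\in\partial H(x^0)$, so that $\Phi(\xi^0)\le F(x^0)$.

An evaluation of $\Phi$ costs one sub-problem \eqref{sub} and
$O(\log((2+\|\xi\|)/\nu))$ values and subgradients of $H$, with the same order
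of arithmetic operations. Indeed, it suffices to minimize
$H-\langle\xi,\cdot\rangle$ to within $\nu^2/2$. The minimizer lies within
$\|\xi-\xi^0\|$ of $x^0$. By convexity, contracting $x^0+\B(1)$ towards the
minimizer by the factor $c\nu^2/(1+\|\xi\|^2)$ gives a ball of acceptable
points. The ellipsoid method \cite{NY} therefore has the stated cost.

The core of the method is a recursive procedure
$\textsc{Descend}(\Psi,z^0,\eps)$ for a function $\Psi$ of $m+1\le n$ variables
$z=(u,s)\in\R^m\times\R$. It follows curves along which the gradient in $u$
vanishes. When it loses such a curve, it finds another by calling itself with
$s$ frozen. To make these curves nondegenerate, it uses the tilted functions
\begin{equation}\label{tilt}
\Psi_a(u,s):=\Psi(u,s)+\frac\eps8\Bigl(2\sqrt{1+\|u-u^0\|^2}-2+\langle a,u-u^0\rangle\Bigr),
\qquad P:=\nabla_u\Psi_a ,
\end{equation}
where $\|a\|\le1$ and $z^0=(u^0,s^0)$.

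Given $\eps\le1/16$, let $b$ be the least power of two with
$2^{-b/5}\le\eps^{n+2}$, and set
\begin{equation}\label{par}
\delta=2^{-b/5},\qquad\tau=\delta^8,\qquad r=\min\{b,\bar r\}.
\end{equation}
The maximal order $\bar r$ is a power of two or $\infty$. It is $\infty$ unless
we say otherwise. Note that $b$ is of order $\log(1/\eps)$ and that
$\delta\ge\eps^{2n+4}$. All evaluations are made with
\[
\nu=\eps^K,\qquad K=5(16n+32)^n,
\]
where $\eps$ is the tolerance of the outermost call. Then $\nu\le\delta^{40}$ in
every nested call. The tests and updates below use computed values. We count
arithmetic operations, including roots, on real numbers.

The corrector $\textsc{Correct}(w,s)$ forms the forward-difference Jacobian $J$
of $P(\cdot,s)$ at $w$ with increment $\delta^4$. It then repeats
$w\leftarrow w-J^{-1}P(w,s)$ thirty times and returns $w$. The predictor starts
with a two-point extrapolation, as in DCAe, and doubles the order while it
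widens the window.

\begin{algo}[$\textsc{Extrapolate}(u,s,s')$]\label{alg:ext}
Let $p$ be the constant polynomial $u$.
\begin{enumerate}
\item For $j=1,2,4,\dots,r$, do the following. Put $t_i=(i/j)\,\delta^{10/j}$ and
\[
u_i=\textsc{Correct}\bigl(p(t_i),\,s+t_i(s'-s)\bigr),\qquad i=0,\dots,j .
\]
Then replace $p$ by the polynomial of degree at most $j$ with $p(t_i)=u_i$.
\item Return $\textsc{Correct}(p(1),s')$.
\end{enumerate}
\end{algo}

\begin{algo}[$\textsc{Descend}(\Psi,z^0,\eps)$]\label{alg:desc}
If $\Psi$ has no variables, return at once. Otherwise, for $t=1,2,\dots$ and for
each $a\in t^{-1}\mathbb Z^m$ with $\|a\|\le1$, make the following
\emph{attempt}, starting from $(u,s)=z^0$.
\begin{enumerate}
\item (\emph{Restoration}) Set $u\leftarrow\textsc{Descend}(\Psi_a(\cdot,s),u,\tau)$
and $\ell\leftarrow\eps^2$.
\item If $|\partial_s\Psi_a(u,s)|\le\eps/2$, return $(u,s)$. Otherwise let
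$\sigma=-\sign\partial_s\Psi_a(u,s)$, and let $s'$ be the point of
$\ell\mathbb Z$ with $\ell\le\sigma(s'-s)<2\ell$.
\item (\emph{Trial}) Compute $u'=\textsc{Extrapolate}(u,s,s')$. The trial succeeds if
\[
\|P(u',s')\|\le\tau\quad\text{and}\quad\Psi_a(u',s')\le\Psi_a(u,s)-\eps^3/8 .
\]
It fails otherwise. It also fails, immediately, if some $J$ is singular or a
point of norm larger than $1/\delta$ is to be evaluated.
\item After a success, set $(u,s)\leftarrow(u',s')$ and $\ell\leftarrow2\ell$,
and go to 2.

After a failure with $\ell>\eps^2$, set $\ell\leftarrow\ell/2$ and go to 2.

After a failure with $\ell=\eps^2$, set $s\leftarrow s+\sigma\eps/16$ and go to 1.
\end{enumerate}
The attempt is abandoned if it needs more than $t$ restorations or more than
$tb$ trials.
\end{algo}

The \emph{iterates} of a call are all the values taken by $(u,s)$, together with
the iterates of its nested calls completed by the frozen coordinates. When
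$m=0$, the vectors $u$, $a$ and $P$ are empty, and the procedure is a line
search.

\begin{algo}[DCAhe for solving \eqref{model}]\label{alg:main}
For $k=0,1,\dots$, put $e_k=2^{1+\sqrt k}$ and $\mu_k=2^{-e_k}$, and compute
\[
\xi^{k+1}=\textsc{Descend}\Bigl(\Phi+\mu_k\sqrt{\mu_k^2+\|\cdot-\xi^k\|^2},\ \xi^k,\ \mu_k^2\Bigr),
\qquad x^{k+1}=x(\xi^{k+1}).
\]
\end{algo}

\subsection{Convergence analysis}

\subsubsection{Sub-sequential convergence}

Tameness plays no role in this part.

\begin{lemma}\label{lem:correct}
Let $0<\eps\le1/16$, and let $\Psi$ be bounded below with a
$(4-\eps)$-Lipschitz gradient. Then $\textsc{Descend}(\Psi,z^0,\eps)$
terminates, its output $z$ satisfies $\|\nabla\Psi(z)\|\le\eps$, and
$\Psi\le\Psi(z^0)+\eps$ at all its iterates. Within an attempt:
\begin{itemize}
\item[(i)] a success lowers $\Psi_a$ by at least $\eps^3/16$;
\item[(ii)] a failure with $\ell=\eps^2$, together with the restoration that
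follows it, lowers $\Psi_a$ by at least $\eps^2/200$;
\item[(iii)] the number of failures is at most the number of successes plus the
number of restorations;
\item[(iv)] $\|P(u,s)\|\le2\tau$ whenever step 2 is reached.
\end{itemize}
\end{lemma}

\begin{proof}
We use induction on the number of variables. The term added in \eqref{tilt}
vanishes at $u^0$ and is at least $-\eps/8$. Its gradient has norm at most
$3\eps/8$ and is $\eps/4$-Lipschitz. So the lemma applies to each restoration,
with tolerance $\tau$.

Statements (i) and (iv) follow from the tests, from the induction hypothesis,
and from $\nu\le\tau\le\eps^{24}$. In (ii), the exact derivative satisfies
$\sigma\partial_s\Psi_a\le-\eps/4$. The step in $s$ thus gains at least
$\eps^2/64-2(\eps/16)^2=\eps^2/128$, and the restoration loses at most $\tau$.
Statement (iii) follows from the rule for $\ell$.

By (i)--(iii), the numbers of restorations and trials in an attempt are bounded
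in terms of $\eps$ and $\Psi(z^0)-\inf\Psi$. Hence no attempt is abandoned once
$t$ is large. At the output,
$\|\nabla\Psi\|\le2\tau+\eps/2+\nu+3\eps/8\le\eps$. At every iterate we have
$\Psi_a\le\Psi(z^0)+2\tau$, and so $\Psi\le\Psi(z^0)+\eps$.
\end{proof}

\begin{theorem}\label{thm:sub}
Under Assumption~\ref{A1}, DCAhe is well defined and has the following
properties.
\begin{itemize}
\item[a)] For all $k\ge0$,
\begin{equation}\label{outer}
\Phi(\xi^{k+1})+\mu_k\|\xi^{k+1}-\xi^k\|\le\Phi(\xi^k)+2\mu_k^2,\qquad
\|\nabla\Phi(\xi^{k+1})\|\le2\mu_k .
\end{equation}
\item[b)] Every limit point of $\{x^k\}$ is a critical point of \eqref{model}.
\item[c)] If $F$ has bounded level sets, the iterates of all calls lie in one
bounded set.
\end{itemize}
\end{theorem}

\begin{proof}
The term added to $\Phi$ in Algorithm~\ref{alg:main} equals $\mu_k^2$ at $\xi^k$
and is at least $\mu_k\|\cdot-\xi^k\|$. Its gradient is $1$-Lipschitz, with norm
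at most $\mu_k$. Since $\nabla\Phi$ is $2$-Lipschitz and $\Phi\ge\inf F$,
Lemma~\ref{lem:correct} applies and gives a). It also shows that
$\Phi\le\Phi(\xi^0)+2\sum_k\mu_k^2<\infty$ at all iterates, which gives c).

Suppose that $x^k\to x^*$ along a subsequence. By \eqref{outer},
$y(\xi^k)\to x^*$ along it, so the vectors $\xi^k\in\partial H(y(\xi^k))$ have a
limit point $\xi^*$. Then $x(\xi^*)=y(\xi^*)=x^*$, which means that
$\xi^*\in\partial G(x^*)\cap\partial H(x^*)$.
\end{proof}

\subsubsection{Complexity}

A family $(\Psi_\omega)_{\omega\in\Omega}$ of functions with $4$-Lipschitz
gradients is called \emph{tame} if its restriction to every ball is a definable
family and $\sup_\omega\|\nabla\Psi_\omega(0)\|<\infty$. The next proposition is
the main step of the paper.

\begin{proposition}\label{prop:main}
Fix a tame family of functions of at most $n$ variables, and $R\geq1$. Consider
the calls $\textsc{Descend}(\Psi,z^0,\eps)$ in which $\Psi$ belongs to the
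family, the hypotheses of Lemma~\ref{lem:correct} hold, and all iterates lie in
$\B(R)$.
\begin{itemize}
\item[a)] If the structure is $\R_{\rm an}$ and $\bar r=\infty$, such a call
makes at most $C\log^2(1/\eps)$ evaluations and $C\log^3(1/\eps)$ arithmetic
operations.
\item[b)] In any o-minimal structure, if $\bar r<\infty$, it makes at most
$C\eps^{-n(n+1)K/\bar r}\log^2(1/\eps)$ evaluations.
\end{itemize}
The constant $C$ depends only on the family, $n$, $R$ and $\bar r$.
\end{proposition}

\begin{proof}
We treat $\omega,u^0,a,s,\eps,\delta$ as independent parameters of definable
families, so no constant below depends on them. The goal is to prove that
\begin{equation}\label{goal}
\text{the call returns at some } t\le t_0:=C\delta^{-5/r}.
\end{equation}
The oscillation of $\Psi_a$ on $\B(R)$ is at most $C$. Hence, if $\eps$ is at
least a fixed constant, \eqref{goal} follows from
Lemma~\ref{lem:correct}(i)--(iii). We may therefore assume that $\eps$ is as
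small as we need. For $m=0$, Steps 1 and 3 are void, every $s$ and $a$ is good,
and there is a single, empty, branch.

\medskip\noindent\emph{Step 1: a good tilt is tried.}
Let $I=(-R-1,R+1)$. Call $s\in I$ \emph{good for $a$} if every $u\in\B(R+1)$
with $\|P(u,s)\|\le\delta$ is a $\delta$-regular point of $P(\cdot,s)$, and
\emph{bad for $a$} otherwise. Call the tilt $a$ \emph{bad} if the set of values
that are bad for it contains an interval of length $\eps^2$, and \emph{good}
otherwise.

The tilt changes $P$ only by the constant $\eps a/8$, and so it does not affect
regularity. By Lemma~\ref{lem:vol}c), the tilts for which a given $s$ is bad
have volume at most $C\delta\eps^{-m}$. By Fubini's theorem, the bad tilts have
volume at most $C\delta\eps^{-m-2}\le C\eps$.

The sets of bad tilts form a definable family. By Lemma~\ref{lem:vol}a), their
closed $\varrho$-neighborhoods have volume at most $C(\eps+\varrho)$. For a
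fixed small $\varrho$ and small $\eps$, this is less than the volume of the unit
ball. So some point of the unit ball is at distance more than $\varrho$ from
every bad tilt. Consequently, for every $t\ge\sqrt n/\varrho$, one of the tilts
used with that $t$ is good. In Steps 2--5 we fix a good tilt.

\medskip\noindent\emph{Step 2: branches.}
If $s$ is good, the zeros of $P(\cdot,s)$ in $\B(R+1)$ are isolated, so there
are at most $C$ of them. Listing them in lexicographic order gives at most $C$
definable maps $\gamma$, each defined on a set of good values. We call them
\emph{branches}. Apply Lemma~\ref{lem:der} to their coordinates, with order
$\bar r$ in case b). Let $\Sigma$ be the union of the resulting sets, together
with
\begin{itemize}
\item the points $\pm(R+1)$ and the boundary of the set of bad values;
\item the boundaries of the sets $\{s:\pm\partial_s\Psi_a(\gamma(s),s)>\eps/4\}$,
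for every branch $\gamma$.
\end{itemize}
Then $|\Sigma|\le C$, and \eqref{der} remains valid for this larger set. Put
\[
d(s)=\dist(s,\Sigma),\qquad\kappa=\delta^{5/r}/(2A)\le1/2 .
\]
Since the tilt is good, every $s\in I$ with $d(s)>\eps^2$ is good.

\medskip\noindent\emph{Step 3: the corrector.}
Let $\bar u$ be a $\delta$-regular point of $P(\cdot,s)$, and let
$J_0=D_uP(\bar u,s)$. Since $\|J_0\|\le4$, we have
\begin{equation}\label{reg}
\|J_0^{-1}\|\le C/\delta,\qquad
\|D_uP(w,s)-J_0\|\le2\delta^3\quad\text{if }\|w-\bar u\|\le2\delta^4 .
\end{equation}
This has two consequences.

First, suppose that $\|P(\bar u,s)\|\le2\tau$. The map
$w\mapsto w-J_0^{-1}P(w,s)$ is a $\frac12$-contraction on the closed ball of
radius $\delta^6$ about $\bar u$, and it moves the center by at most
$C\delta^7$. So $P(\cdot,s)$ has a zero within $\delta^6$ of $\bar u$.

Second, suppose that $P(\bar u,s)=0$ and $\|w-\bar u\|\le\delta^4$. The matrix
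$J$ formed by $\textsc{Correct}(w,s)$ satisfies
$\|J-J_0\|\le C(\delta^3+\nu\delta^{-4})\le C\delta^3$. Hence it is invertible
and $\|J^{-1}\|\le C/\delta$. By \eqref{reg}, each update $w\mapsto w^+$
satisfies
\[
\|w^+-\bar u\|\le\frac C\delta\bigl(\delta^3\|w-\bar u\|+\nu\bigr)
\le\delta\|w-\bar u\|+\delta^{38}.
\]
After thirty updates we obtain
\begin{equation}\label{corr}
\|\textsc{Correct}(w,s)-\bar u\|\le\delta^{30}.
\end{equation}

\medskip\noindent\emph{Step 4: a trial with $2\ell\le\kappa\,d(s)$ succeeds.}
Here $d(s)>\eps^2$, so $s$ is good. By Lemma~\ref{lem:correct}(iv), the current
$u$ is $\delta$-regular. By Step 3, some branch $\gamma$ satisfies
$\|u-\gamma(s)\|\le\delta^6$. The segment from $s$ to $s'$ stays at distance at
least $d(s)/2$ from $\Sigma$. Thus $\gamma$ is defined on the whole segment, and
its values there are $\delta$-regular zeros. Let
$\Gamma(t)=\gamma(s+t(s'-s))$ for $t\in[0,1]$. By \eqref{der}, each coordinate
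of $\Gamma$ satisfies
\begin{equation}\label{Gder}
|\Gamma^{(i)}|/i!\le\bigl(2A|s'-s|/d(s)\bigr)^i\le\delta^{5i/r},\qquad1\le i\le r+1 .
\end{equation}

We claim that every prediction $p(t)$ used in Algorithm~\ref{alg:ext} is within
$\delta^4$ of $\Gamma(t)$. The initial constant polynomial is used for
$t\le\delta^{10}$, where its error is at most $\delta^6+\sqrt n\,\delta^{10}$.

Suppose that the claim holds for the predictions used at stage $j$. By
\eqref{corr}, $\|u_i-\Gamma(t_i)\|\le\delta^{30}$ for all $i$. The new
polynomial is used on $[0,T]$, where $T=\delta^{5/j}$ if $j<r$ and $T=1$ if
$j=r$. This interval contains the nodes $t_i$. With exact data, the
interpolation error on $[0,T]$ in each coordinate would be at most
\[
\delta^{5(j+1)/r}\,T^{j+1}\le\delta^5
\]
by \eqref{Gder}, in both cases. The errors in the data are multiplied by at most
the sum of the absolute values of the Lagrange basis polynomials. On $[0,1]$,
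that sum is at most
\[
\sum_{i=0}^j\frac{(j\delta^{-10/j})^j}{i!\,(j-i)!}
=\delta^{-10}\frac{(2j)^j}{j!}\le\delta^{-10}(2e)^j\le\delta^{-10}8^b=\delta^{-25}.
\]
The total error is therefore at most $(\sqrt n+1)\delta^5\le\delta^4$, which
proves the claim.

It follows that the trial does not stop early, and that
$\|u'-\gamma(s')\|\le\delta^{30}$. In particular, the test on $P(u',s')$ is
passed. Next, let $v(\cdot)=\Psi_a(\gamma(\cdot),\cdot)$. Since $P$ vanishes on
the branch, $v'=\partial_s\Psi_a(\gamma(\cdot),\cdot)$. Step 2 of the algorithm
did not return, so
\[
\sigma v'(s)<-\eps/2+\nu+4\delta^6<-\eps/4 .
\]
By the choice of $\Sigma$, the inequality $\sigma v'<-\eps/4$ holds on the whole
segment. Hence $v(s')\le v(s)-\eps\ell/4\le v(s)-\eps^3/4$. The computed values
at $(u,s)$ and $(u',s')$ differ from $v(s)$ and $v(s')$ by at most $C\delta^6$.
So the trial succeeds.

\medskip\noindent\emph{Step 5: counting.}
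A longer trial may succeed by landing on a different branch, or on no branch at
all. The following count allows for this. It uses only the decrease of $\Psi_a$
and the conclusion of Step 4, namely
\begin{equation}\label{fail}
d(s)<2\ell/\kappa\quad\text{at every failure.}
\end{equation}

We first count restorations. At a failure with $\ell=\eps^2$, there is
$\bar s\in\Sigma\cap[-R-1,R+1]$ with $|s-\bar s|\le2\eps^2/\kappa$. Then
\[
\|P(u,\bar s)\|\le C\eps^2/\kappa,\qquad
|\Psi_a(u,s)-\Psi_a(u,\bar s)|\le C\eps^2/\kappa .
\]
Apply Lemma~\ref{lem:vol}b) to the functions $\Psi_a(\cdot,\bar s)$. The values
of $\Psi_a$ at all such failures lie in at most $C$ intervals of length at most
$C\eps^2/\kappa$. By Lemma~\ref{lem:correct}(i)--(ii), these values are at least
$\eps^2/200$ apart. So the attempt needs at most $C/\kappa$ restorations.

We now count successes. At a success, $\ell=2^i\eps^2\le2R$ for some integer
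$i\geq 0$, so $\ell$ takes at most $Cb$ values. Between a restoration and the
first failure after it, there are thus at most $Cb$ successes. This accounts for
at most $Cb/\kappa$ successes in total.

From that first failure until the next restoration, the current state satisfies
\begin{equation}\label{inv}
d(s)\le4\ell/\kappa .
\end{equation}
Indeed, \eqref{inv} holds after each halving of $\ell$, by \eqref{fail}. A
success preserves it, because $\ell$ is doubled and
$d(s')\le4\ell/\kappa+2\ell\le8\ell/\kappa$. So every remaining success lands at
a point $s'\in\ell\mathbb Z$ with $d(s')\le8\ell/\kappa$. There are at most
$C/\kappa$ such points for each $\ell$, and at most $Cb/\kappa$ in all.

Fix one of these points $s'$. Every landing there has $\|P(u',s')\|\le2\tau$. By
Lemma~\ref{lem:vol}b), the landing values lie in at most $C$ intervals of length
at most $C\tau<\eps^3/16$. By Lemma~\ref{lem:correct}(i)--(ii), each interval
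contains at most one landing value. Hence there are at most $Cb/\kappa$
successes, and at most $Cb/\kappa$ trials by Lemma~\ref{lem:correct}(iii).

An attempt with a good tilt is therefore not abandoned when $t\ge C/\kappa$.
Together with Step 1, this proves \eqref{goal}.

\medskip\noindent\emph{Step 6: the recursion.}
By \eqref{goal}, the call makes at most $Ct_0^{n}$ attempts. Each of them, with
a good tilt or not, has at most $t_0$ restorations and $t_0b$ trials. A trial
makes at most $4r$ corrections, so it costs $O(b)$ evaluations and $O(b^2)$
arithmetic operations.

The functions $\Psi_a(\cdot,s)$ passed to the restorations belong to a tame
family in $m$ variables, and the iterates of these calls lie in $\B(R)$. Let
$N_m(\tau)$ bound their number of evaluations. Then our call makes at most
\[
C\,t_0^{n+1}\bigl(b^2+N_m(\tau)\bigr)
\]
evaluations. The same recursion, with $b^3$ in place of $b^2$, holds for
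arithmetic operations. At each of the at most $n$ levels, $b\le C\log(1/\eps)$.
In case a), $\delta^{-5/r}=2$, so $t_0\le C$. In case b),
$t_0\le C\eps^{-K/\bar r}$ at every level. Both statements follow by induction
on the number of variables.
\end{proof}

\begin{theorem}\label{thm:complexity}
Suppose that Assumption~\ref{A1} holds and that $F$ has bounded level sets. For
$0<\eps\le1/16$, let $\xi=\textsc{Descend}(\Phi,\xi^0,\eps)$, $x=x(\xi)$ and
$y=y(\xi)$. Then
\[
\partial G(x)\cap\partial H(y)\ne\emptyset,\qquad\|x-y\|\le\eps,\qquad F(x)\le F(x^0)+\eps .
\]
\begin{itemize}
\item[a)] If $\phi,f,g,h$ are subanalytic, the call solves $O(\log^2(1/\eps))$
sub-problems \eqref{sub}. It uses $O(\log^3(1/\eps))$ values and subgradients of
$H$ and $O(\log^3(1/\eps))$ further arithmetic operations.
\item[b)] Suppose that $G$ and $H$ are semialgebraic and that
$\{\Phi\le\Phi(\xi^0)+1\}\subset\B(R)$. Then the number of sub-problems is at
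most $C\log^2(1/\eps)$, where $C$ depends only on $n$, on $R$, and on the number
and degrees of the polynomials that describe the graphs of $G$ and $H$.
\item[c)] For every $\alpha>0$ there is a finite $\bar r=\bar r(n,\alpha)$ with
the following property. If $\phi,f,g,h$ are tame in some o-minimal structure,
the call with maximal order $\bar r$ solves $O(\eps^{-\alpha})$ sub-problems.
\end{itemize}
\end{theorem}

\begin{proof}
The properties of $x$ and $y$ follow from Lemmas~\ref{lem:dual}
and~\ref{lem:correct}. These lemmas also place all iterates in the bounded set
$\{\Phi\le\Phi(\xi^0)+1\}$. For a) and c), apply Proposition~\ref{prop:main} to
the family $\{\Phi\}$, with $\bar r>n(n+1)K/\alpha$ in c). Every evaluated point
has norm at most $C\eps^{-K}$, so each evaluation costs one sub-problem and
$O(\log(1/\eps))$ further work.

For b), take the coefficients of the polynomials as parameters. There are
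finitely many Boolean formats to consider. The parameters that describe closed
proper $1$-strongly convex functions $G,H$ with $\|\nabla\Phi(0)\|\le2R$ form a
semialgebraic set, and the corresponding functions $\Phi$ form a tame family.
Our $\Phi$ belongs to it, because it has a minimizer in $\B(R)$.
\end{proof}

If $\nabla H$ exists and is locally Lipschitz, as in the global convergence
theorem of \cite{PL}, the conclusion implies
$\dist(0,\nabla f(x)+\partial g(x)-\nabla h(x))\le\|\nabla H(y)-\nabla H(x)\|\le C\eps$.

\subsubsection{Global convergence}

\begin{theorem}\label{thm:global}
Suppose that Assumption~\ref{A1} holds and that $\phi,f,g,h$ are subanalytic.
Suppose that the iterates of all calls made by DCAhe lie in one bounded set,
which is the case if $F$ has bounded level sets. Then $\{x^k\}$ has finite
length and converges to a critical point $x^*$ of \eqref{model}. Moreover, there
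are $c,C>0$ such that, for all large $N$, the latest point $x^k$ available after
$N$ sub-problems satisfies
\[
\|x^k-x^*\|+|F(x^k)-F(x^*)|\le C\exp\Bigl(-c\sqrt{N/\log N}\Bigr).
\]
\end{theorem}

\begin{proof}
Since $\sum_k\mu_k^2<\infty$, \eqref{outer} shows that $\Phi(\xi^k)$ has a limit
$\Phi^*$. It also shows that the limit points of $\{\xi^k\}$ form a compact set
on which $\nabla\Phi=0$ and $\Phi=\Phi^*$. Cover this set by finitely many
neighborhoods on which \eqref{loj} holds. We obtain $\theta\in[1/2,1)$ such that
\[
|\Phi(\xi^k)-\Phi^*|\le C\mu_{k-1}^{1/\theta}\quad\text{for large }k .
\]
Let $\beta=(1/\theta-1)/4>0$. As $e_{k-1}/e_k\to1$, the first inequality in
\eqref{outer} gives
\[
\|\xi^{k+1}-\xi^k\|\le C\mu_{k-1}^{1/\theta}/\mu_k+2\mu_k\le C\mu_k^{2\beta}.
\]
Since $\sum_i\mu_i^\beta<\infty$, the sequence $\{\xi^k\}$ has finite length,
and its limit satisfies $\|\xi^k-\xi^*\|\le C\mu_k^\beta$. The same statements
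hold for $x^k=x(\xi^k)$ and $x^*=x(\xi^*)$. The point $x^*$ is critical by
Theorem~\ref{thm:sub}. By Lemma~\ref{lem:dual}, $F(x^*)=\Phi^*$ and
$|F(x^k)-\Phi(\xi^k)|\le C\mu_{k-1}$. Altogether,
\begin{equation}\label{err}
\|x^k-x^*\|+|F(x^k)-F(x^*)|\le C\exp(-c\,e_k).
\end{equation}

The functions passed to $\textsc{Descend}$ belong to one tame family, whose
parameters are $\mu_k$ and the bounded vector $\xi^k$. If $x^{k+1}$ is not yet
available after $N$ sub-problems, Proposition~\ref{prop:main}a) gives
\[
N\le C\sum_{i\le k}e_i^2\le C\sum_{0\le j\le\sqrt k}(2j+1)4^j\le C\,e_k^2\log e_k .
\]
Hence $e_k\ge c\sqrt{N/\log N}$, and \eqref{err} completes the proof.
\end{proof}

The exponent $\theta$ affects only the constants. The algorithm does not use it.

\section{Examples}\label{examples}

\paragraph{Comparison with DCAe.}
Let $n=1$, $f=h=0$, $\phi(x)=x^2/2$, $L=1$ and $g(x)=x^q/q$, where $q\ge4$ is
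even. The KL exponent is $\theta=1-1/q$. Starting from $x^{-1}=x^0$, DCAe
becomes
\[
x^{k+1}+(x^{k+1})^{q-1}=x^k-\beta_k\Delta_k,\qquad\Delta_k=x^{k-1}-x^k .
\]
Its extrapolation test forces $0\le\beta_k\le\bar\beta$ whenever
$\Delta_k\neq0$, for a fixed $\bar\beta<1$. Put $M=2/(1-\bar\beta)$. Take
$x^0>0$ so small that $\lambda=1-M(x^0)^{q-2}$ is positive and
$\bar\beta\lambda^{1-q}\le(1+\bar\beta)/2$.

We claim that $x^k>0$ and $0\le\Delta_k\le M(x^{k-1})^{q-1}$ for all $k$. If
this holds up to $k$, then $x^k\ge\lambda x^{k-1}$, and so
$\beta_k\Delta_k\le(M-1)(x^k)^{q-1}<x^k$. Therefore $0<x^{k+1}<x^k$ and
$\Delta_{k+1}=\beta_k\Delta_k+(x^{k+1})^{q-1}\le M(x^k)^{q-1}$, as claimed.

It follows that $(x^{k+1})^{2-q}\le(x^k)^{2-q}+C$, and hence
$x^k\ge ck^{-1/(q-2)}$. So both rates in \eqref{KLrate} are attained, for every
admissible choice of the $\beta_k$. DCAe needs at least $c\,\eps^{2-q}$
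sub-problems to come within $\eps$ of the solution. By
Theorem~\ref{thm:global}, DCAhe comes within $\eps$ of its limit after
$O(\log^2(1/\eps)\log\log(1/\eps))$ sub-problems, here and on every other
problem covered by that theorem.

\paragraph{Nonnegative matrix completion.}
The application in \cite{PL} minimizes $\frac12\|\mathcal P(\mathbf A-\mathbf U\mathbf V)\|_F^2$
over nonnegative factors, with an exponential concave penalty on their entries.
In the decomposition used there, $f$ and $\phi$ are polynomials, $g$ is
polyhedral, and $h$ agrees with an analytic function on each closed orthant. All
four are subanalytic. The level sets may be unbounded, so
Theorem~\ref{thm:global} applies to runs with bounded iterates, a proviso that
\cite{PL} also makes. If upper bounds on the entries are included in $g$,
Theorems~\ref{thm:complexity} and~\ref{thm:global} hold without this proviso.

\paragraph{Smooth problems.}
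Let $f$ be subanalytic, with bounded level sets and a known Lipschitz constant
for $\nabla f$. After scaling, $\textsc{Descend}$ can be applied to $f$ itself.
By Lemma~\ref{lem:correct} and Proposition~\ref{prop:main}, it finds a point
with $\|\nabla f\|\le\eps$ from $O(\log^2(1/\eps))$ values and gradients, each
accurate to $O(\log(1/\eps))$ binary places.

\section{Conclusions}\label{concl}

For subanalytic DC programs with bounded level sets, the slow rates attached to
a large KL exponent can be avoided. Extrapolation whose order grows with the
number of digits required gives nearly linear convergence, even when both convex
components are nonsmooth. We do not claim that the power $2$ of the logarithm is
optimal. Our constants grow very quickly with the dimension. Some growth of this
kind is to be expected, since computing a KKT point of a box-constrained
quadratic program is CLS-complete \cite{FGHS}. It remains open whether a version
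with moderate constants exists for structured problems such as matrix
completion.

\end{document}
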